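# Comparing the Unseen: the Exact Exchange Rate between Draws and Equality Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The histogram of a distribution on at most $k$ elements, and hence its entropy, can be estimated from $O(k/\log k)$ draws. The estimators that achieve this start from the fingerprint of the sample. If draws can only be tested pairwise for equality, the fingerprint can cost $k^{2-o(1)}$ tests. We determine how far this cost can be lowered.

Consider algorithms with $N$ draws and $Q$ adaptive tests, where $k(\log k)^{\omega(1)}\le Q\le k^2$ and $N=\Theta(k/\log(Q/k))$. For the histogram, and for every symmetric property that is Lipschitz in relative earthmover distance, we show that the minimax error is governed by the single number $N\log(Q/k)$. Any algorithm can be simulated, with vanishing additional error, by a nonadaptive algorithm with any other budget in this range for which that number is larger by a fixed factor greater than one. An explicit example shows that no factor smaller than one suffices. Thus a limit of $k^{1+\gamma}$ tests multiplies the sample size by $1/\gamma$, to leading order. In particular, estimating entropy to a small constant error from $O(k/\log k)$ draws requires $k^{1+\Omega(1)}$ tests.

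## 1 Introduction

How much of a sample must one examine in order to learn about the elements that it missed? Valiant and Valiant [16] showed that $O(k/\log k)$ draws determine the histogram of any distribution on $k$ elements to constant accuracy. Their algorithm takes as input the *fingerprint*, which records how many elements were seen once, twice, and so on.

When draws carry labels, the fingerprint is obtained by sorting. Often they do not, and deciding whether two draws are the same element is the expensive step. This happens when matching photographs of animals, when deduplicating records, and when estimating the semantic entropy of a language model, where a second model judges pairs of answers [6]. A sublinear sample may consist mostly of singletons, and identifying them takes quadratically many tests. This suggests three questions:

- **Cost:** Does the logarithmic saving in draws survive with a nearly linear number of comparisons?
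- **Exchange rate:** If comparisons are limited, how many extra draws make up for them? Does the answer depend on the property, or on adaptivity?
- **Amplification:** The framework of [16] is described there as enlarging the sample by a logarithmic factor. Which downstream algorithms can actually be run on an enlarged, synthetic sample?

One theorem addresses all three. For continuous symmetric problems, and in the range of budgets given in Section 1.3, $N$ draws with $Q$ comparisons are worth
$$N\cdot\frac{\log(Q/k)}{\log k}$$
labelled draws, including the leading constant. For example, an algorithm limited to $k^{3/2}$ comparisons needs twice as many draws as an unrestricted one.

### 1.1 Previous work: labelled samples, and restricted access to them

For labelled samples the orders of the minimax errors are known. The upper bound for the histogram is in [16], and Han, Jiao and Weissman [7] give a matching lower bound. The rate for entropy was determined by Jiao, Venkat, Han and Weissman [9] and by Wu and Yang [17]. These bounds place no limit on comparisons.

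Meir [10] studied uniformity testers described by a graph of comparisons. Recovering a whole partition from equality queries has also been studied [14]. We know of no earlier tradeoff between draws and comparisons for entropy or the histogram.

The closest analogue concerns memory. The streaming estimators of [2, 3] pick a draw and count its later occurrences, and our algorithm uses the same device. A recent preprint [12] shows that $k^u$ bits of memory multiply the sample complexity of entropy by $\Theta(1/u)$. That lower bound does not apply to our algorithms, which have unlimited memory and may revisit any draw. Our result also identifies the constant, and holds for all Lipschitz properties at once.

Axelrod, Garg, Sharan and Valiant [4] introduced sample amplification, and asked what is gained against weaker verifiers. Theorems 1 and 2 answer a version of that question for verifiers with few comparisons, when a vanishing perturbation of the distribution is allowed.

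Several ingredients are borrowed. Polynomial unbiased estimators, and priors with nearly equal Poisson mixtures, underlie [7, 9, 17]. Controlling such mixtures through generating functions on a disc follows Polyanskiy and Wu [13] and Jana, Polyanskiy and Wu [8]. Adding a thin background of extra elements resembles the "fattening" of [15]. The induction in Lemma 11 is of the kind used for polymer models by Dobrushin [5].

### 1.2 Definitions and examples

Logarithms are natural, $\ell=\log k$, and $\mathcal D^k$ is the set of distributions on $[k]$. We write $poi(\lambda,x)=e^{-\lambda}\lambda^x/x!$.

**Definition 1.** An *$(N,Q)$-algorithm* is run on $N$ independent draws whose labels are hidden. It may ask, adaptively and using randomness, at most $Q$ questions of the form "are draws $s$ and $t$ equal?" We write $A(p)$ for the law of its output on $p$. If $p$ is random, this law is averaged over $p$.

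For $N\le k$, a budget of $Q=k^2$ reveals all equalities. Assigning random distinct labels to the classes then gives a sample from a relabelling of $p$. So for symmetric problems, $Q=k^2$ is the usual labelled model.

**Definition 2.** A *list* is a finite multiset of numbers in $(0,1]$. For lists $q,q'$, let
$$R(q,q')=\sup_f\Big|\sum_i q_if(q_i)-\sum_i q'_if(q'_i)\Big|,$$
where $f$ ranges over functions with $f(1)=0$ and $|f(x)-f(y)|\le|\log(x/y)|$.

We identify a distribution with the list of its nonzero probabilities. Then $R$ is the *relative earthmover distance* of [16], in dual form. It is subadditive under unions of lists and is at most $2\ell$ on $\mathcal D^k$. We call a property $\pi$ *Lipschitz* if $|\pi(p)-\pi(p')|\le R(p,p')$. Such a property is symmetric, and need not be linear. Entropy is an example.

**Definition 3.** The *spectrum* of a list $q$ is $\Phi_q(\omega)=\sum_i q_i\cos(\omega\sqrt{kq_i})$.

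For example, the uniform distribution on $k/4$ elements has spectrum $\cos 2\omega$.

### 1.3 Statement of Main Theorems

**Theorem 1.** *Fix $0<c<c'$. There is a constant $K$, depending only on $c'/c$, such that the following holds for all sufficiently large $k$. Let $Q,Q'\in[k\ell^K,k^2]$, and let*
$$N=\Big\lfloor\frac{ck}{\log(Q/k)}\Big\rfloor,\qquad N'=\Big\lfloor\frac{c'k}{\log(Q'/k)}\Big\rfloor .$$
*There is a nonadaptive $(N',Q')$-algorithm that outputs a distribution $p^\circ$ with the following guarantee. For each $p\in\mathcal D^k$ on which it is run, there is a random $p'\in\mathcal D^k$, always satisfying $R(p,p')\le\ell^{-4}$, such that every $(N,Q)$-algorithm $A$ has*
$$D_{tv}\big(A(p^\circ),A(p')\big)\le\ell^{-4}.$$

Once $p^\circ$ is known, drawing from it and comparing the draws use none of the budget. With $Q=k^2$, the theorem therefore converts any estimator into one that makes few comparisons. With $Q'=k^2$, it is a lower bound against all adaptive algorithms.

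Let $\mathcal E(N,Q)$ denote the minimax error of $(N,Q)$-algorithms over $\mathcal D^k$. For a Lipschitz property, the error is the root mean squared error. For the histogram, the output lies in $\mathcal D^k$ and the error is its expected $R$-distance from $p$. Write $\mathcal E(n)=\mathcal E(n,k^2)$ for the labelled error.

**Corollary 4.** *Fix $c>0$ and $\xi\in(0,1)$. Let $k\ell^{\omega(1)}\le Q\le k^2$ and $N=\lfloor ck/\log(Q/k)\rfloor$. For the histogram, and uniformly over Lipschitz properties,*
$$\mathcal E\big(\lfloor(1+\xi)ck/\ell\rfloor\big)-o(1)\ \le\ \mathcal E(N,Q)\ \le\ \mathcal E\big(\lfloor(1-\xi)ck/\ell\rfloor\big)+o(1).$$

**Corollary 5.** *There are absolute constants $K$ and $c_{\min}$ such that the following holds for each fixed $c\ge c_{\min}$ and all large $k$. If $k\ell^K\le Q\le k^2$ and $N=\lfloor ck/\log(Q/k)\rfloor$, then $\mathcal E(N,Q)$ is $\Theta(1/\sqrt c)$ for the histogram and $\Theta(1/c)$ for entropy, with absolute implied constants.*

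Since $\mathcal E$ is monotone in both arguments, a small constant error with $k\,\mathrm{polylog}\,k$ comparisons requires $\Omega(k/\log\log k)$ draws. The same error with $O(k/\log k)$ draws requires $k^{1+\Omega(1)}$ comparisons.

The next theorem shows that the exchange rate cannot be improved.

**Theorem 2.** *For every $c^*>0$ there are $p_k,\bar p_k\in\mathcal D^k$ with the following property. Fix $c>0$. Let $k\ell^{\omega(1)}\le Q\le k^2$, $N=\lfloor ck/\log(Q/k)\rfloor$, and $\ell^{-4}\le\epsilon_k\to0$. Given that $p\in\mathcal D^k$ is within $R$-distance $\epsilon_k$ of $p_k$ or of $\bar p_k$, consider the task of deciding which.*

- *If $c>c^*$, a nonadaptive $(N,Q)$-algorithm errs with probability $o(1)$.*
- *If $c<c^*$, every $(N,Q)$-algorithm errs with probability at least $1/2-o(1)$ on some such $p$.*

*Consequently, for budgets in this range, the conclusion of Theorem 1 fails whenever $c'<c$.*

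Our results concern draws and comparisons, and we make no claim about running time. They do not cover pairs of distributions, or promises such as a minimum nonzero probability, which $p'$ need not respect.

### 1.4 Outline

Section 2 describes the algorithm of Theorem 1, and Section 3 summarizes its analysis. Section 4 gives the complete proof. Section 5 constructs the example of Theorem 2, and Section 6 proves the corollaries.

## 2 Trading draws for comparisons

Compare one draw, a *pivot*, with $Poi(ak)$ further draws. The number of matches gives an unbiased estimate of the spectrum at frequency $\omega$, with variance roughly $e^{\omega^2/4a}$. A budget of $Q$ pays for roughly $Q/k$ pivots. We can therefore estimate the spectrum as long as $\omega^2<4a\log(Q/k)$. The algorithm measures this band and returns a distribution that fits it.

We fix the following parameters:
$$\rho=(c'/c)^{1/6},\qquad c_j=c\rho^j,\qquad W_j=2\sqrt{c_j},\qquad \eta=\ell^{-51},\qquad k_1=(1-\ell^{-6})k,$$
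$$L=\log(Q/k),\qquad L'=\log(Q'/k),\qquad a=c_1/L,\qquad a'=c_5/L'.$$

Below, "polylog" stands for a power of $\ell$ with an absolute exponent. A quantity is *negligible* if it is at most $e^{-\alpha\ell^2}$ for a constant $\alpha>0$. Implied constants may depend on $c$ and $c'$. For large $k$, both $a$ and $a'$ lie in $[\ell^{-2},1]$. By taking $K$ large in terms of $\rho$, we can make $e^{-(\rho-1)L}$ and $e^{-(1-1/\rho)L'}$ smaller than any required power of $1/\ell$.

As in [16], frequent elements are treated separately.

**Definition 6.** A *split* is a pair of lists $(q,r)$ whose union is in $\mathcal D^k$. It is *regular* if every entry of $q$ is at most $\ell^{24}/k$, and $r$ has at most $2k/\ell^{22}$ entries. Two regular splits $(q,r)$ and $(\tilde q,\tilde r)$ are *matched* if
$$R(r,\tilde r)\le2\ell^{-5}\quad\text{and}\quad\|\Phi_q-\Phi_{\tilde q}\|_*\le2\eta,\qquad\text{where }\|g\|_*=|g(0)|+\int_0^{W_4}|g|.$$

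For a list $q$, pad it with zeros to length $k$. Let $\mu_q$ be the law of $\pm\sqrt{kq_i}$, with a uniform index $i$ and a uniform sign. Writing $\hat\mu(\omega)=\int e^{i\omega\theta}d\mu(\theta)$, we have
$$\hat\mu_q(0)=1,\qquad\hat\mu_q'(0)=0,\qquad\hat\mu_q''=-\Phi_q.\tag{1}$$

Given a finite measure $\mu$ on $\mathbb R$ and a list $r$, define a random distribution $\Pi(\mu,r)$ as follows. Take a Poisson process of intensity $k_1\mu$, and create an element of weight $\theta^2/k_1$ for each nonzero point $\theta$. Add elements with the weights in $r$. Then divide all weights by their total $Z$.

Finally, let the *background* $b$ be the measure with density $\ell^{-50}$ on $[-\ell^{14},\ell^{14}]$.

### 2.1 The algorithm

For an integer $x\ge0$, define
$$h_\omega(x)=\sum_{j=0}^x\frac{x!}{(x-j)!}\,\frac{(-\omega^2/a')^j}{(2j)!}.$$

**Algorithm 1. BUILD A SURROGATE**

1. Designate $m=\lfloor\min(Q'/k,\ k/\ell^2)\rfloor$ draws as pivots, and compare each pivot with every other draw. This takes at most $mN'\le Q'$ comparisons.
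2. From the other draws, take a *screening set* of size $Poi(k/\ell^{22})$ and a disjoint *reference set* of size $Poi(a'k)$. Call an element *heavy* if it occurs in the screening set, and *light* otherwise. Let $X_i$ count the occurrences of element $i$ in the reference set.
3. Let $I_t$ be the element of pivot $t$. The comparisons reveal $X_{I_t}$ and whether $I_t$ is heavy. Set
$$\Psi(\omega)=\frac1m\sum_{t:\,I_t\text{ light}}h_\omega(X_{I_t}),\qquad Y_t=\begin{cases}\min\{1,(X_{I_t}+1)/(a'k)\}&I_t\text{ heavy},\\1&I_t\text{ light}.\end{cases}$$
4. Find a regular split $(\tilde q,\tilde r)$ such that, with $f$ as in Definition 2,
$$\|\Psi-\Phi_{\tilde q}\|_*\le\eta,\qquad\sup_f\Big|\frac1m\sum_tf(Y_t)-\sum_i\tilde r_if(\tilde r_i)\Big|\le\ell^{-5}.\tag{2}$$
5. Output $p^\circ=\Pi(\mu_{\tilde q}+b,\ \tilde r)$.

If the draws run out, no split is found, or $Z=0$, the output is arbitrary.

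## 3 Overview of Proof of Theorem 1

The proof has four parts.

1. With high probability, the recovered split is matched with the true one (Section 4.1).
2. The spectra of matched splits agree only approximately. A small correction, absorbed by the background, makes the low frequencies agree up to a negligible error. This correction defines $p'$ (Section 4.2).
3. The two resulting random distributions have expected fingerprints that differ by at most $k\delta$, where $\delta$ is roughly $e^{-\rho L/2}$ (Section 4.3).
4. Detecting this difference takes roughly $k/\delta^2\gg Q$ comparisons (Section 4.4).

The last part must handle adaptivity and the information in negative answers. It must also give the square in $\delta^2$, since a bound of $k/\delta$ would lose a factor of two in the exchange rate. We reveal almost all the repeated elements for free. Those that remain are sparse among the singletons, which lets us control the posterior after any sequence of answers.

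## 4 Proof of Theorem 1

### 4.1 The pivots determine the low frequencies

Let $q$ and $r$ list the true probabilities of the light and heavy elements. The draws run out with negligible probability, so we analyze the algorithm as if they never do.

**Lemma 7.** *The split $(q,r)$ is regular except with negligible probability. Given any screening set for which it is regular,*
$$\mathrm E|\Psi(\omega)-\Phi_q(\omega)|\le\eta^2\qquad(0\le\omega\le W_4).$$
*With probability $1-O(\ell^{-5})$, step 4 finds a split matched with $(q,r)$.*

*Proof.* An element of probability above $\ell^{24}/k$ is light with probability at most $e^{-\ell^2}$. The screening set exceeds twice its expected size with negligible probability. This proves regularity.

Condition on a screening set for which $(q,r)$ is regular. The $X_i$ are independent Poisson variables with means $\lambda_i=a'kp_i$. Their factorial moments are $\lambda_i^j$, so $\mathrm E\,h_\omega(X_i)=\cos(\omega\sqrt{kp_i})$. Hence $\mathrm E\,\Psi=\Phi_q$.

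The explicit formula for Hermite polynomials gives
$$h_\omega(x)=(-1)^x\frac{x!}{(2x)!}\,H_{2x}\Big(\frac{\omega}{2\sqrt{a'}}\Big).$$
Cramér's inequality [1, 22.14.17] states that $|H_n(y)|\le1.09\cdot2^{n/2}\sqrt{n!}\,e^{y^2/2}$. Together with $\binom{2x}x\ge4^x/(2x+1)$, it gives
$$h_\omega(x)^2\le2(2x+1)e^{\omega^2/4a'}\le2(2x+1)e^{L'/\rho}\qquad(0\le\omega\le W_4).$$
Light elements have $\lambda_i\le\ell^{24}$. Conditioning on the reference set and using the law of total variance,
$$\operatorname{Var}\Psi(\omega)\le\sum_{i\text{ light}}\Big(\frac{p_i}m+p_i^2\Big)\mathrm E\,h_\omega(X_i)^2\le\mathrm{polylog}\cdot e^{-L'}e^{L'/\rho}\le\eta^4.$$
Here we used $m\ge e^{L'}/(2\ell^2)$ and $e^{L'}\le k$. This proves the second claim. By Markov's inequality, $q$ satisfies the first condition of (2) with probability $1-O(\eta)$.

For the second condition of (2), we no longer condition on the screening set. If $X\sim Poi(\lambda)$, then
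$$\mathrm E\,|\log((X+1)/\lambda)|=O(\lambda^{-1/2}).$$
For $\lambda\le1$, the left side is at most $\log(1/\lambda)+\lambda$. For $\lambda\ge1$, use $|\log y|\le|y-1|/\sqrt y$, the Cauchy–Schwarz inequality, and $\mathrm E[1/(X+1)]\le1/\lambda$.

Element $i$ is heavy with probability at most $\min(1,kp_i/\ell^{22})\le\sqrt{kp_i}/\ell^{11}$, independently of $X_i$. So the expected cost of moving each heavy mass $p_i$ to its estimated location totals
$$O\Big(\sum_ip_i\cdot\frac{\sqrt{kp_i}}{\ell^{11}}\cdot\frac1{\sqrt{a'kp_i}}\Big)=O(\ell^{-10}).$$
Given both sets, the values $\log Y_t$ are independent and identically distributed in $[-\ell,0]$. Their empirical law has expected earthmover distance at most $\ell/\sqrt m\le\ell^{-10}$ from their true law, as one sees by integrating the difference of the distribution functions. Since $f(1)=0$, light pivots contribute nothing. Thus $r$ satisfies the second condition with probability $1-O(\ell^{-5})$.

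When the true split is regular and satisfies (2), step 4 finds a split. The triangle inequality shows that the two are matched. ∎

### 4.2 Nearly equal spectra can be made equal

From here through Proposition 12, fix matched splits $(q,r)$ and $(\tilde q,\tilde r)$. This part of the argument does not involve $N'$ or $Q'$.

**Lemma 8.** *There is a function $\kappa$, supported on $|\theta|\le2\ell^{12}$ and satisfying $|\kappa|\le\ell^{-50}$, such that the signed measure*
$$\sigma=\mu_q-\mu_{\tilde q}-\kappa\,d\theta$$
*has total variation at most $3$, and both $|\int\theta^2d\sigma|$ and $\sup_{|\omega|\le W_2}|\hat\sigma(\omega)|$ are negligible.*

*Proof.* The measure $\sigma_0=\mu_q-\mu_{\tilde q}$ is even, has total mass zero, and is supported on $|\theta|\le\ell^{12}$. Integrating (1) twice gives $|\hat\sigma_0|\le2W_4\eta$ on $[-W_4,W_4]$. Everywhere, $|\hat\sigma_0|\le2$.

Let
$$J(\theta)=\frac{\sin W_3\theta}{\pi\theta}\,e^{-\theta^2/\ell^2}.$$
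Then $\hat J(\omega)=\Pr[|\omega+\zeta|<W_3]$ for $\zeta\sim N(0,2/\ell^2)$. So $1-\hat J$ is negligible on $[-W_2,W_2]$, and so is $\int_{|\omega|>W_4}\hat J$.

Put $\kappa_0=\sigma_0*J$. Fourier inversion gives $|\kappa_0|=O(\eta)$, which is at most $\ell^{-50}$. The transform of $\sigma_0-\kappa_0$ is $\hat\sigma_0(1-\hat J)$, which is negligible on $[-W_2,W_2]$. Because $\sigma_0$ is even and has mass zero, the second moment of $\sigma_0-\kappa_0$ equals $(1-\hat J(0))\int\theta^2d\sigma_0$. This is negligible too.

For $|\theta|>2\ell^{12}$ we have $|\kappa_0(\theta)|\le2W_3e^{-\theta^2/4\ell^2}$. Let $\kappa$ be the restriction of $\kappa_0$ to $|\theta|\le2\ell^{12}$. The restriction changes the transform and the second moment negligibly. Finally, $\int|\kappa|\le4\ell^{-38}$, which gives the bound on total variation. ∎

Define
$$\mu_0=\mu_{\tilde q}+b,\qquad\mu_1=\mu_0+\sigma=\mu_q+b-\kappa\,d\theta .$$
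Both measures are nonnegative, because the background dominates $\kappa$. Algorithm 1 can construct $\mu_0$, while $\mu_1$ is used only in the analysis.

**Lemma 9.** *With probability $1-O(\ell^{-6})$, the distribution $\Pi(\mu_1,\tilde r)$ has total weight $Z=1+O(\ell^{-8})$, has at most $k$ elements, and is within $R$-distance $3\ell^{-5}$ of $q\cup r$. The same holds for $\Pi(\mu_0,\tilde r)$ and $\tilde q\cup\tilde r$.*

*Proof.* We use only that $\mu_1-\mu_q$ has a density between $0$ and $2\ell^{-50}$, supported on $|\theta|\le\ell^{14}$. The second statement therefore follows by the same argument.

The number of Poisson points has mean at most $k_1(1+4\ell^{-36})$, and $\tilde r$ has at most $2k\ell^{-22}$ entries. So the number of elements exceeds $k$ with negligible probability.

Let $w$ list the weights of the Poisson points. Each is at most $y_0=\ell^{28}/k_1$. Since $\sum_iq_i=\Phi_q(0)$ is within $2\eta$ of $1-\sum_i\tilde r_i$, we have $\mathrm EZ=1+O(\ell^{-8})$. Also $\operatorname{Var}Z\le ky_0^2$. Chebyshev's inequality proves the claim about $Z$.

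For every $f$ in Definition 2, we have $|f(x)|\le\log(1/x)$, and so
$$\mathrm E\sum_iw_if(w_i)=\sum_iq_if(q_ik/k_1)+O(\ell^{-7})=\sum_iq_if(q_i)+O(\ell^{-6}).$$
Let $\Gamma(y)=\sum_{w_i\le y}w_i$, so that $\sum_iw_if(w_i)=-\int_0^1f'(y)\Gamma(y)\,dy$. The deviation of this sum from its mean is bounded, simultaneously for all $f$, by
$$\int_0^1|\Gamma(y)-\mathrm E\,\Gamma(y)|\,\frac{dy}y .$$
As $\operatorname{Var}\Gamma(y)\le k\min(y,y_0)^2$, this bound has expectation at most $\mathrm{polylog}/\sqrt k$. Hence $R(w,q)=O(\ell^{-6})$ with the required probability.

Replacing $r$ by $\tilde r$ costs at most $2\ell^{-5}$. Dividing a list of at most $k$ entries by its total $Z$ costs at most $|1-Z|\ell+Z|\log Z|=O(\ell^{-7})$. Adding the three costs completes the proof. ∎

### 4.3 Similar spectra imply similar expected fingerprints

Let $M=\lceil\ell^{25}\rceil$. For $j\in\{0,1\}$, define
$$f_j(x)=k_1\int poi(a\theta^2,x)\,d\mu_j(\theta).$$

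**Lemma 10.** *For $1\le x\le M$,*
$$f_0(x)\ge k\ell^{-65},\qquad|f_1(x)-f_0(x)|\le k\cdot\mathrm{polylog}\cdot e^{-\rho L/2}.$$
*Moreover, $\sum_{x>M}x|f_1(x)-f_0(x)|$ and $|\sum_{x\le M}x(f_1(x)-f_0(x))|$ are negligible.*

*Proof.* Keep only the background and substitute $\lambda=a\theta^2$. Since $a\le1$,
$$f_0(x)\ge k_1\ell^{-64}\int_0^{a\ell^{28}}poi(\lambda,x)\,d\lambda .$$
The integrand is a Gamma density with mean $x+1\le a\ell^{28}/2$, so the integral is at least $1/2$. This proves the first bound.

For $|z|=1-1/M$, put $\tau=a(1-z)$. Then
$$\sum_{x\ge0}(f_1(x)-f_0(x))z^x=k_1\int e^{-\tau\theta^2}d\sigma(\theta)=\frac{k_1}{\sqrt{4\pi\tau}}\int e^{-\omega^2/4\tau}\,\hat\sigma(\omega)\,d\omega .$$
Inside the unit disc, $\operatorname{Re}\frac1{1-z}\ge\frac12$. Therefore $|e^{-\omega^2/4\tau}|\le e^{-\omega^2/8a}$.

By Lemma 8, the frequencies $|\omega|\le W_2$ contribute negligibly to the last integral. The others contribute $O(e^{-W_2^2/8a})=O(e^{-\rho L/2})$. Since $|\tau|\ge a/M$, and $|z|^{-x}\le4$ for $x\le M$, Cauchy's coefficient estimate gives the second bound.

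On the support of $\sigma$ we have $a\theta^2\le4\ell^{24}$. Poisson tail bounds thus make the sum over $x>M$ negligible. The full signed sum $\sum_xx(f_1(x)-f_0(x))$ equals $ak_1\int\theta^2d\sigma$, which is negligible by Lemma 8. The last claim follows by subtraction. ∎

### 4.4 Adaptive comparisons reveal little

The following lemma stands on its own, and its implied constants are absolute.

**Lemma 11.** *Let $M$ be a sufficiently large integer and let $G\ge M^4$. Put $g_0(1)=G$, and $g_0(x)=G/M^4$ for $2\le x\le M$. Suppose that $g_1$ satisfies*
$$\Big|\frac{g_1(x)}{g_0(x)}-1\Big|\le\delta\le M^{-2}\quad(1\le x\le M),\qquad\Big|\sum_xx(g_1(x)-g_0(x))\Big|\le1 .$$
*Under hypothesis $j$, take independent $F_x\sim Poi(g_j(x))$ and set $S=\sum_xxF_x$. Choose a uniformly random partition of $[S]$ with $F_x$ blocks of size $x$. Consider an algorithm that is told $S$ and asks, for at most $Q$ adaptively chosen pairs, whether they lie in the same block. Its output laws under the two hypotheses are at total variation distance*
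$$O\big(M^{-1/2}+M\delta\sqrt{Q/G}\big).$$

*Proof.* **The number of draws.** Write $S=F_1+S'$. Under either hypothesis $\operatorname{Var}S'=O(G/M)$, and the two means of $S$ differ by at most $1$. By the local limit theorem, $Poi(\lambda)$ is within total variation distance $O(\lambda^{-1/2})$ of $N(\lambda,\lambda)$ rounded to the nearest integer.

Condition on a value of $S'$ under each hypothesis. We are then comparing two rounded normals whose variances have ratio $1+O(\delta)$. The difference between their means has expected absolute value $O(\sqrt{G/M})$. So the two laws of $S$ are within $O(M^{-1/2})$.

By Chebyshev's inequality, $S\le G(1+1/(2M))$ with probability $1-O(M^{-2})$. It therefore suffices to compare the hypotheses conditioned on a common value $S=s$ in this range. For such a value, $s/g_j(1)\le1+1/M$.

**Block weights.** There are $s!/\prod_x(F_x!\,x!^{F_x})$ partitions with given block counts. So, given $S=s$, a partition has probability proportional to $\prod_Bz_j(|B|)$ over its blocks, where
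$$z_j(x)=\frac{x!\,g_j(x)}{g_j(1)^x}\quad(x\le M),\qquad z_j(x)=0\quad(x>M).$$
Note that $z_j(1)=1$. For $x\le M$ we have $|\log(z_1(x)/z_0(x))|\le\delta'$, where $\delta'=2(M+1)\delta\le1$. Using $(1+1/M)^M\le e$, we find for all distinct $u,v\in[s]$ that
$$\sum_{B\ni v,\ |B|\ge2}z_j(|B|)\le e\sum_{x\ge2}\frac{x\,g_j(x)}{g_j(1)}\le\frac1{2M},\tag{3}$$
$$\sum_{B\ni u,v}z_j(|B|)\le e\sum_{x\ge2}\frac{x^2g_j(x)}{g_j(1)^2}\le\frac1G.\tag{4}$$

**The posterior.** We strengthen the oracle so that each positive answer reveals the entire block. At any time, let $V$ be the set of points outside the revealed blocks. Call a set *admissible* if it contains no pair that has received a negative answer. For $U\subseteq V$, let $Z_j(U)$ be the sum of $\prod_Bz_j(|B|)$ over partitions of $U$ into admissible blocks. The posterior on partitions of $V$ is given by these weights, divided by $Z_j(V)$.

For $v\in U$, put $\varrho_j(v,U)=Z_j(U)/Z_j(U\setminus v)$. Splitting according to the block of $v$ gives $\varrho_j(v,U)=1+t_j$, where
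$$t_j=\sum_{\substack{v\in B\subseteq U,\ 2\le|B|\le M\\B\text{ admissible}}}z_j(|B|)\,\frac{Z_j(U\setminus B)}{Z_j(U\setminus v)} .$$
Thus every $\varrho_j$ is at least $1$. Each fraction in the sum is a product of $|B|-1$ reciprocals of $\varrho_j$'s on sets smaller than $U$. By (3), it follows that $t_j\le1/(2M)$.

We claim that
$$\big|\log\varrho_1(v,U)-\log\varrho_0(v,U)\big|\le\delta'/M,\tag{5}$$
and prove this by induction on $|U|$. If the sum defining $t_j$ is empty, both logarithms vanish. Otherwise, by induction, the logarithms of corresponding summands differ by at most $\delta'+(M-1)\delta'/M\le2\delta'$. Hence $|\log t_1-\log t_0|\le2\delta'$. The derivative of $\log(1+e^y)$ is at most $e^y$, so the left side of (5) is at most $2\delta'/(2M)$. This proves the claim.

The posterior probability that an admissible set $B\subseteq V$ with $|B|\le M$ is a block equals
$$P_j(B)=z_j(|B|)\,\frac{Z_j(V\setminus B)}{Z_j(V)}\le z_j(|B|).$$
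By (5), $|\log(P_1(B)/P_0(B))|\le2\delta'$.

**One comparison.** A question involving a point outside $V$ has a known answer. A question about $u,v\in V$ returns either a block $B\ni u,v$ or "no". By (4), the blocks have total probability $\varepsilon\le1/G$ under hypothesis $0$. The $\chi^2$-divergence between the two laws of the answer is therefore at most
$$(e^{2\delta'}-1)^2\Big(\varepsilon+\frac{\varepsilon^2}{1-\varepsilon}\Big)=O(M^2\delta^2/G).$$
This holds after every history. By the chain rule, the Kullback–Leibler divergence between the transcripts is $O(QM^2\delta^2/G)$. Pinsker's inequality completes the proof. ∎

### 4.5 Assembling the proof

**Proposition 12.** *For matched splits, every $(N,Q)$-algorithm $A$ satisfies*
$$D_{tv}\big(A(\Pi(\mu_0,\tilde r)),\ A(\Pi(\mu_1,\tilde r))\big)=O(\ell^{-6}).$$

*Proof.* In experiment $j$, generate the unnormalized weights of $\Pi(\mu_j,\tilde r)$. Draw each element of weight $w$ independently $Poi(ak_1w)$ times, and shuffle all the draws. Given the weights and the number of draws, the result is an independent sample from the normalized distribution.

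The number of draws is $Poi(ak_1Z)$. By Lemma 9 and $c_1>c$, it is at least $N$ with probability $1-O(\ell^{-6})$. So it suffices to compare the runs of $A$ on the first $N$ draws of the two experiments.

Among the elements coming from the Poisson process, the numbers drawn exactly $x$ times are independent $Poi(f_j(x))$ variables. Take $G=k\ell^{-65}$, define $g_0$ as in Lemma 11, and put $g_1=g_0+f_1-f_0$ on $\{1,\dots,M\}$. By Lemma 10, $g_0\le f_0$, and the hypotheses of Lemma 11 hold with $\delta=\mathrm{polylog}\cdot e^{-\rho L/2}$.

Up to negligible total variation, the blocks of equal draws in experiment $j$ form two independent collections:

- *Hidden* blocks, with $Poi(g_j(x))$ blocks of each size $x\le M$.
- *Common* blocks, whose law does not depend on $j$. There are $Poi(f_0(x)-g_0(x))$ of each size $x\le M$ and $Poi(f_0(x))$ of each size $x>M$, together with the blocks from $\tilde r$.

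An algorithm in the setting of Lemma 11 can generate the common blocks and interleave their draws at random with the $S$ hidden draws. It can then run $A$, using its oracle only for comparisons between two hidden draws. Since $Q=ke^L$, the lemma bounds the distance between the outputs by
$$O(M^{-1/2})+\mathrm{polylog}\cdot e^{-(\rho-1)L/2}=O(\ell^{-6}).\qquad∎$$

*Proof of Theorem 1.* Run steps 1–4 of Algorithm 1. If the recovered split is matched with the true split, let $p'=\Pi(\mu_1,\tilde r)$. If it is not, or if this $p'$ violates the conclusion of Lemma 9, set $p'=p$ instead. Then $p'\in\mathcal D^k$ and $R(p,p')\le\ell^{-4}$ always.

By Lemmas 7 and 9, the replacement occurs with probability $O(\ell^{-5})$. Condition on a pair of matched splits. Then $p^\circ$ has the law of $\Pi(\mu_0,\tilde r)$, and Proposition 12 applies. Averaging over the splits gives
$$D_{tv}(A(p^\circ),A(p'))=O(\ell^{-5})\le\ell^{-4}.\qquad∎$$

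## 5 An example with a sharp threshold

We construct two distributions whose spectra nearly agree up to the frequency $W^*=2\sqrt{c^*}$, and differ just beyond it.

*Proof of Theorem 2.* Let $\phi$ be an even Schwartz probability density of variance $1$ whose Fourier transform has compact support. To obtain one, square the transform of a smooth, even, compactly supported bump, then normalize and dilate. Let $w$ be the largest point of the support of $\hat\phi$, and set
$$\bar\phi(\theta)=\phi(\theta)\big(1+\cos((W^*+w)\theta)\big).$$
The transform of $\bar\phi-\phi$ is
$$D(\omega)=\tfrac12\hat\phi(\omega-W^*-w)+\tfrac12\hat\phi(\omega+W^*+w).$$
It vanishes on $[-W^*,W^*]$, so $\bar\phi$ is also a probability density of variance $1$. It does not vanish identically on any interval $(W^*,W^*+\xi)$. Since $D(W^*)=D'(W^*)=0$, neither does $D''$.

Let $t_i$ be the $(i/k)$-quantile of $\min(|\theta|,\ell)$ for $\theta\sim\phi$, and put $p_k(i)=t_i^2/\sum_jt_j^2$. Define $\bar p_k$ from $\bar\phi$ in the same way.

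For a smooth function $g$, the average of the $g(t_i)$ is within $(\ell/k)\max_{[0,\ell]}|g'|$ of $\mathrm E\,g(\min(|\theta|,\ell))$. Both densities decay faster than every power. Hence $\frac1k\sum_it_i^2=1\pm\ell^{-\omega(1)}$, and all the probabilities are at most $2\ell^2/k$. It also follows that, uniformly on bounded intervals,
$$\Phi_{p_k}=-\hat\phi''\pm\ell^{-\omega(1)},\qquad\Phi_{\bar p_k}=-\hat\phi''-D''\pm\ell^{-\omega(1)}.\tag{6}$$

**The case $c<c^*$.** Take $c'=c^*$ in Section 4, so that $W_4<W^*$. By (6), the splits $(p_k,\emptyset)$ and $(\bar p_k,\emptyset)$ are matched. Lemma 9 gives two random distributions that, with probability $1-o(1)$, lie in $\mathcal D^k$ and are within $\ell^{-4}$ of $p_k$ and $\bar p_k$ respectively. By Proposition 12, no $(N,Q)$-algorithm distinguishes them with more than $o(1)$ advantage.

**The case $c>c^*$.** Choose $\omega^*\in(W^*,2\sqrt c)$ with $D''(\omega^*)\ne0$. Run steps 1–3 of Algorithm 1 with the budget $(N,Q)$ in the role of $(N',Q')$. Choose $\rho$ close enough to $1$ that $W_4>\omega^*$.

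Suppose that $R(p,p_k)\le\epsilon_k$. For $i\sim p$, the law of $\log(kp_i)$ is within earthmover distance $\epsilon_k$ of the corresponding law for $p_k$. So it converges weakly to the law of $\log\theta^2$ under the density $\theta^2\phi(\theta)$. Consequently $\Phi_p(\omega^*)\to-\hat\phi''(\omega^*)$. Also, the expected heavy mass is at most $\sum_ip_i\min(1,kp_i/\ell^{22})$, which tends to zero.

Lemma 7 now shows that $\Psi(\omega^*)\to-\hat\phi''(\omega^*)$ in probability. If instead $R(p,\bar p_k)\le\epsilon_k$, the limit is $-\hat\phi''(\omega^*)-D''(\omega^*)$. Both statements hold for every sequence of such distributions $p$. A threshold between the two limits therefore solves the task.

**The last assertion.** Given $c'<c$, choose $c^*$ between them. Let $A$ solve the task at level $c$ with radius $1/\ell$. If Theorem 1 held for $c$ and $c'$, running $A$ on the surrogate would solve the task at level $c'$ with radius $\ell^{-4}$. This contradicts the first case. ∎

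## 6 Proofs of the corollaries

*Proof of Corollary 4.* Take two budgets as in Theorem 1, and let $A$ be a nearly minimax $(N,Q)$-algorithm. For a property, clip its output to the smallest interval containing the values on $\mathcal D^k$. Its error then never exceeds $2\ell$. The same bound holds for the histogram.

Now run $A$ on synthetic draws from $p^\circ$. Replacing $A(p^\circ)$ by $A(p')$ changes the expected squared error by at most $4\ell^2\cdot\ell^{-4}$, and the expected error by at most $2\ell^{-3}$. Replacing the target $p$ by $p'$ changes the error by at most $\ell^{-4}$. Therefore
$$\mathcal E(N',Q')\le\mathcal E(N,Q)+O(1/\ell).\tag{7}$$
Apply (7) twice, with the labelled budget once on each side. ∎

*Proof of Corollary 5.* Apply (7) with $c'/c=2$, for which $K$ is absolute. It remains to bound $\mathcal E(n)$ for $n=\lfloor ck/\ell\rfloor$, with $c$ fixed and at least a large absolute constant. We use three published results.

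1. For $n\gtrsim k/\ell$, the minimax mean squared error for entropy is of order $(k/(n\ell))^2+\ell^2/n$ [9, 17]. This gives $\mathcal E(n)=\Theta(1/c)$.
2. Theorem 1 of [16] recovers a histogram within $R$-distance $O(1/\sqrt c)$, with failure probability $e^{-k^{\Omega(1)}}$. Replacing its output by a nearly closest member of $\mathcal D^k$ gives expected error $O(1/\sqrt c)$.
3. For $n\gtrsim k/\ell$, the minimax expected $\ell_1$ error for the sorted distribution is $\Omega(\sqrt{k/(n\log n)})$ [7].

The sorted $\ell_1$ distance is the supremum of $\sum_ig(p_i)-\sum_ig(p_i')$ over $1$-Lipschitz $g$ with $g(0)=0$. For each such $g$, the function $(g(x)/x-g(1))/2$ is allowed in Definition 2. So the sorted distance is at most $2R$, and the third result gives the lower bound $\Omega(1/\sqrt c)$ for the histogram. ∎

## References

[1] M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. 1964.

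[2] J. Acharya, S. Bhadane, P. Indyk, and Z. Sun. Estimating entropy of distributions in constant space. In *NeurIPS*, 2019.

[3] M. Aliakbarpour, A. McGregor, J. Nelson, and E. Waingarten. Estimation of entropy in constant space with improved sample complexity. In *NeurIPS*, 2022.

[4] B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. In *ICML*, 2020.

[5] R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. In *Topics in Statistical and Theoretical Physics*. AMS, 1996.

[6] S. Farquhar, J. Kossen, L. Kuhn, and Y. Gal. Detecting hallucinations in large language models using semantic entropy. *Nature*, 630, 2024.

[7] Y. Han, J. Jiao, and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *COLT*, 2018.

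[8] S. Jana, Y. Polyanskiy, and Y. Wu. Extrapolating the profile of a finite population. In *COLT*, 2020.

[9] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61(5), 2015.

[10] U. Meir. Comparison graphs: a unified method for uniformity testing. In *ITCS*, 2021.

[11] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975. (Chapter VII covers the local limit theorem used in Lemma 11.)

[12] Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352, 2026.

[13] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[14] L. Reyzin and N. Srivastava. Learning and verifying graphs using queries with a focus on edge counting. In *ALT*, 2007.

[15] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In *STOC*, 2016.

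[16] G. Valiant and P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. Manuscript, May 2015; *Journal of the ACM*, 64(6), 2017.

[17] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6), 2016.
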